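\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{a4wide,amssymb,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title[Optimal pedestrian flows with bounded nonlinear mobilities]
{A short existence proof for optimal viscous pedestrian flows
with bounded nonlinear mobilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the main existence theorem of Burger,
Di Francesco, Markowich and Wolfram for a mean field optimal control model of
evacuation. The setting is a bounded Lipschitz domain with Robin conditions at
the exits, positive viscosity and a square integrable initial density. When the
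flux is regarded as a datum, the state equation splits into scalar linear
differential equations. Their solution formula yields an admissible pair, the
a-priori bound and compactness at once. Minimizers exist for every bounded,
continuous, nonnegative mobility and every lower semicontinuous running cost
bounded below by $-c(1+|\rho|)$. If the mobility vanishes outside
$[0,\rho_{\max}]$ and the initial density takes values in this interval, then the
density stays there. The proof uses no convexity of the running cost, no
Aubin--Lions lemma and no smoothing of the control.
\end{abstract}

\section{Introduction}

\noindent A crowd leaving a building slows down where it is dense, and
pedestrians take this into account when they choose their way. Macroscopic
descriptions such as the Hughes model \cite{H} express this effect by a mobility
that depends nonlinearly on the density. Burger, Di Francesco, Markowich and
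Wolfram \cite{BDMW} proposed a parabolic optimal control problem for such crowds,
whose optimality system is formally a mean field game in the sense of \cite{LL}.
The mobility need not be concave, so the problem is in general not convex.
Existence for problems of this kind has been approached along the following lines:
\begin{enumerate}
\item \textit{Convexity in density and momentum}, based on the change of
variables in \cite{BB}. It is used in \cite[Theorem 3.8]{BDMW} and requires a
concave mobility.
\item \textit{Parabolic compactness theorems} of Aubin--Lions type (cf.\
\cite{Si}). They are used in the main existence result
\cite[Theorem 3.7]{BDMW}, in Fokker--Planck control (cf.\ \cite{AT}) and for
related large deviation functionals (cf.\ \cite{FLM}).
\item \textit{Analysis of the nonlinear control-to-state map}, as carried out in
\cite{HPW} for a regularized Hughes model steered by finitely many agents, and in
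\cite{FG} for nonlinear diffusions on the torus with $L^2$ controls.
\end{enumerate}

\noindent The closest earlier argument is the original proof of
\cite[Theorem 3.7]{BDMW}; all numbers refer to the arXiv version. It starts from
an energy estimate and a dual estimate for the time derivative. It then applies
the Aubin--Lions lemma to a minimizing sequence, passes to the limit in the weak
formulation, and invokes the convexity of the running cost. The maximal density
is treated with a regularized positive part and $C^1$ controls, followed by an
approximation argument whose details are omitted.

\noindent In this paper we keep the direct method, but let the flux determine the
density. The map from flux to density is affine, does not involve the mobility,
and is given by the explicit formula \eqref{e:formula}. This formula replaces the
two estimates and the compactness theorem, and it also shows that admissible pairs
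exist. Only an algebraic relation between flux and control remains to be passed to
the limit. Both bounds on the density follow from one test function, for which the
transport term is identically zero. We obtain the full theorem, in every space
dimension, for positive viscosity and under the weaker assumptions
(A1)--(A3) below.

\noindent The individual tools are classical. Solving parabolic equations by
eigenfunction expansion is textbook material (cf.\ \cite[Chapter 8]{A}). Deducing
strong convergence from finitely many modes and a uniform tail bound goes back at
least to Hopf \cite{Ho}. Our test function is a truncation in the manner of
Stampacchia, and identity \eqref{e:chain} with its limiting argument is a concrete
case of \cite[Lemma 2.3]{ADO}. The model and the control variable $w$ are taken
from \cite{BDMW}. Our contribution is the shorter route to the theorem.

\noindent Section \ref{s:model} recalls the model and its boundary conditions.
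Section \ref{s:analysis} contains the existence proof and its consequence for the
velocity and momentum formulations.

\section{Mathematical Modeling}\label{s:model}

\subsection{Mean Field Control and Crowding}
Let $\Omega\subset\R^d$, $d\geq1$, be a bounded Lipschitz domain, let $T>0$ and
$\sigma>0$, and write $\Omega_T=\Omega\times(0,T)$. The crowd has density $\rho$,
velocity $v$ and mobility $F(\rho)$, and it pays a running cost $E(\rho)$ for
staying in the room. The problem analyzed in \cite[Section 3]{BDMW} is to minimize
\begin{equation}\label{e:I}
 I_T(\rho,v)=\frac12\int_{\Omega_T}\bigl(F(\rho)|v|^2+E(\rho)\bigr)\,dx\,dt
\end{equation}
subject to $j=F(\rho)v$ and
\begin{equation}\label{e:state}
 \partial_t\rho+\nabla\cdot j=\frac{\sigma^2}{2}\Delta\rho,
 \qquad \rho(\cdot,0)=\rho_0 .
\end{equation}

\subsection{Momentum Formulation}
In terms of the flux $j$ the cost is
\begin{equation}\label{e:Itilde}
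 \widetilde I_T(\rho,j)=\frac12\int_{\Omega_T}\bigl(K(j,\rho)+E(\rho)\bigr)\,dx\,dt .
\end{equation}
Here $K(j,\rho)=|j|^2/F(\rho)$, with the conventions $0/0=0$ and $s/0=+\infty$ for
$s>0$. The existence theorem is formulated in the variable $w=\sqrt{F(\rho)}\,v$,
for which the cost and the flux are
\begin{equation}\label{e:J}
 J(\rho,w)=\frac12\int_{\Omega_T}\bigl(|w|^2+E(\rho)\bigr)\,dx\,dt,
 \qquad j=\sqrt{F(\rho)}\,w .
\end{equation}

\subsection{Boundary Conditions}
The exits form a measurable set $\Gamma_E\subset\partial\Omega$, and the rest of
the boundary consists of walls. The total outflux
$(j-\frac{\sigma^2}2\nabla\rho)\cdot\nu$, with $\nu$ the outer normal, is zero on
the walls. On $\Gamma_E$ it equals $\beta\rho$, where $\beta\geq0$ is a constant.
With the symmetric form
\[
 a(u,\psi)=\frac{\sigma^2}2\int_\Omega\nabla u\cdot\nabla\psi\,dx
 +\beta\int_{\Gamma_E}u\psi\,ds ,
\]
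the weak formulation of \eqref{e:state} is
\begin{equation}\label{e:weak}
 \langle\partial_t\rho,\psi\rangle+a(\rho,\psi)=\int_\Omega j\cdot\nabla\psi\,dx
 \quad\text{for a.e.\ $t$ and all }\psi\in H^1(\Omega),\qquad \rho(0)=\rho_0 .
\end{equation}

\section{Analysis of the Optimal Control Model}\label{s:analysis}

\subsection{Existence of Minimizers}
Throughout, $\Omega,T,\sigma,\beta$ are as in Section \ref{s:model} and
$\rho_0\in L^2(\Omega)$. We assume:
\begin{enumerate}[label=(A\arabic*)]
\item $F:\R\to[0,\infty)$ is continuous and bounded.
\item $E:\R\to\R$ is lower semicontinuous, and there is $c\geq0$ such that
$E(s)\geq-c(1+|s|)$ for all $s\in\R$.
\end{enumerate}
The convex $C^1$ costs of \cite{BDMW} satisfy (A2), since they lie above a tangent
line. For models with a maximal density $\rho_{\max}>0$ we add:
\begin{enumerate}[label=(A\arabic*),start=3]
\item $F=0$ outside $\Upsilon=[0,\rho_{\max}]$.
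\end{enumerate}
Let $H^{-1}$ be the dual of $H^1=H^1(\Omega)$, and set
\[
 V=L^2(0,T;H^1)\cap H^1(0,T;H^{-1}),\qquad Q=L^2(\Omega_T;\R^d).
\]
As usual, elements of $V$ are identified with their representatives in
$C([0,T];L^2(\Omega))$, cf.\ \cite[Proposition III.1.2]{Sh}. We write
$(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$.

\begin{definition}\label{d:adm}
A pair $(\rho,w)\in V\times Q$ is \emph{admissible} if \eqref{e:weak} holds with
$j=\sqrt{F(\rho)}\,w$. It is a \emph{minimizer} if in addition
$J(\rho,w)\leq J(\bar\rho,\bar w)$ for all admissible $(\bar\rho,\bar w)$. Under
(A2) the values of $J$ lie in $(-\infty,+\infty]$.
\end{definition}

\noindent We use the eigenbasis of the Robin Laplacian, that is, the spectral
theorem for a symmetric coercive form on a compactly embedded space (cf.\
\cite[Section 7.3]{A}). It states that $L^2(\Omega)$ has an orthonormal basis of
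functions $e_n\in H^1$ with
\[
 a(e_n,\psi)=\lambda_n(e_n,\psi)\quad\text{for all }\psi\in H^1,
 \qquad 0\leq\lambda_n\nearrow\infty .
\]
Give $H^1$ the equivalent scalar product $a(u,\psi)+(u,\psi)$ and put
$\mu_n=1+\lambda_n$. Then $(e_n)$ is also an orthogonal basis of $H^1$ and of
$H^{-1}$, and
\begin{equation}\label{e:parseval}
 \|u\|_{H^1}^2=\sum_n\mu_n(u,e_n)^2,\qquad
 \|f\|_{H^{-1}}^2=\sum_n\mu_n^{-1}\langle f,e_n\rangle^2 .
\end{equation}
The next two lemmas concern the linear equation \eqref{e:weak} and do not involve
$F$ or $E$.

\begin{lemma}\label{l:flux}
For every $j\in Q$, problem \eqref{e:weak} has exactly one solution
$\rho=S(j)\in V$, and
\begin{equation}\label{e:bound}
 \|S(j)\|_{L^2(0,T;H^1)}\leq C\,(1+\|j\|_Q)
\end{equation}
with $C$ independent of $j$. If $j_k\rightharpoonup j$ weakly in $Q$, then
$S(j_k)\to S(j)$ strongly in $L^2(\Omega_T)$.
\end{lemma}

\begin{proof}
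Put $f_n(t)=\int_\Omega j(t)\cdot\nabla e_n\,dx$. Since the $e_n$ span a dense
subspace of $H^1$, a function $\rho\in V$ solves \eqref{e:weak} if and only if its
coefficients $r_n=(\rho,e_n)$ satisfy $r_n'+\lambda_nr_n=f_n$ and
$r_n(0)=(\rho_0,e_n)$, that is,
\begin{equation}\label{e:formula}
 r_n(t)=e^{-\lambda_nt}(\rho_0,e_n)+\int_0^te^{-\lambda_n(t-s)}f_n(s)\,ds .
\end{equation}
This gives uniqueness. For existence, define $r_n$ by \eqref{e:formula}, and let
$\|\cdot\|$ denote the norm of $L^2(0,T)$. Applying \eqref{e:parseval} to the
functional $\psi\mapsto\int_\Omega j(t)\cdot\nabla\psi\,dx$ gives
$\sum_n\mu_n^{-1}\|f_n\|^2\leq2\sigma^{-2}\|j\|_Q^2$. Moreover
$\|e^{-\lambda_nt}\|^2\leq\int_0^Te^{-\lambda_nt}\,dt\leq(1+T)/\mu_n$. Hence
Young's inequality for convolutions yields
\[
 \sum_n\mu_n\|r_n\|^2\leq
 2(1+T)\|\rho_0\|_{L^2(\Omega)}^2+2(1+T)^2\sum_n\mu_n^{-1}\|f_n\|^2 .
\]
As $r_n'=f_n-\lambda_nr_n$, the sum $\sum_n\mu_n^{-1}\|r_n'\|^2$ is finite too. So
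$\rho=\sum_nr_ne_n$ converges in $V$, solves \eqref{e:weak} and satisfies
\eqref{e:bound}.

Now let $j_k\rightharpoonup j$, and let $r_n^k$ be the coefficients of $S(j_k)$.
For fixed $n$, the integral in \eqref{e:formula} is a linear functional of $j\in Q$
whose norm is bounded uniformly in $t$. Thus $r_n^k\to r_n$ pointwise and
boundedly, and therefore in $L^2(0,T)$. By \eqref{e:parseval} and \eqref{e:bound},
\[
 \|S(j_k)-S(j)\|_{L^2(\Omega_T)}^2\leq\sum_{n\leq N}\|r_n^k-r_n\|^2+\frac{C'}{\mu_N}
\]
with $C'$ independent of $k$ and $N$. Let $k\to\infty$ and then $N\to\infty$.
\end{proof}

\begin{lemma}\label{l:range}
Let $\rho_0$ take values in an interval $I=[m_1,m_2]$ containing $0$. Let $j\in Q$
and $\rho=S(j)$, and assume that $j=0$ a.e.\ on $\{\rho\notin I\}$. Then
$\rho(\cdot,\tau)\in I$ a.e.\ for every $\tau\in[0,T]$.
\end{lemma}

\begin{proof}
Let $p(s)=(s-m_2)_+-(m_1-s)_+$, so that $(p^2/2)'=p$ and $sp(s)\geq0$. For
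$u\in H^1$ we have $\nabla p(u)=\mathbf 1_{\{u\notin I\}}\nabla u$ (cf.\
\cite[Lemma 7.6]{GT}). Hence $\|p(u)\|_{H^1}\leq\|u\|_{H^1}$ and
$a(u,p(u))\geq0$. The identity
\begin{equation}\label{e:chain}
 \frac12\int_\Omega p(\rho(\tau))^2\,dx-\frac12\int_\Omega p(\rho(0))^2\,dx
 =\int_0^\tau\langle\partial_t\rho,p(\rho)\rangle\,dt
\end{equation}
holds for the partial sums $\rho^N=\sum_{n\leq N}r_ne_n$ by the ordinary chain
rule. It passes to $\rho$, because $\rho^N\to\rho$ in $V$, and $p(\rho^N)$ is
bounded in $L^2(0,T;H^1)$ and tends to $p(\rho)$ in $L^2(\Omega_T)$, hence weakly
in $L^2(0,T;H^1)$.

By assumption $j\cdot\nabla p(\rho)=0$ a.e. So \eqref{e:weak} with $\psi=p(\rho)$
gives $\langle\partial_t\rho,p(\rho)\rangle=-a(\rho,p(\rho))\leq0$. Since
$p(\rho_0)=0$, identity \eqref{e:chain} forces $p(\rho(\tau))=0$.
\end{proof}

\begin{thm}[Existence for general bounded mobility]\label{t:main}
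Let $\sigma>0$, $\beta\geq0$ and $\rho_0\in L^2(\Omega)$, and assume
\textup{(A1)} and \textup{(A2)}. Then $J$ has a minimizer $(\rho,w)\in V\times Q$.
If also \textup{(A3)} holds and $\rho_0\in\Upsilon$ a.e., then every admissible
pair, in particular every minimizer, satisfies $\rho(\cdot,t)\in\Upsilon$ a.e.\ for
all $t\in[0,T]$.
\end{thm}

\begin{proof}
Put $g=\sqrt F$. Admissibility means $\rho=S(g(\rho)w)$, so $(S(0),0)$ is
admissible. If $J=+\infty$ on all admissible pairs, this pair is a minimizer.
Otherwise take a minimizing sequence $(\rho_k,w_k)$ and put $j_k=g(\rho_k)w_k$.
Since $g$ is bounded, (A2) and \eqref{e:bound} give
\[
 J(\rho_k,w_k)\geq\tfrac12\|w_k\|_Q^2-C(1+\|w_k\|_Q).
\]
Thus $w_k$ and $j_k$ are bounded in $Q$. Along a subsequence,
$w_k\rightharpoonup w$ and $j_k\rightharpoonup j$, and by Lemma \ref{l:flux}
\[
 \rho_k=S(j_k)\to S(j)=:\rho\qquad\text{in $L^2(\Omega_T)$ and a.e.}
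\]
For $b\in Q$, dominated convergence gives $g(\rho_k)b\to g(\rho)b$ in $Q$, so that
\[
 \int_{\Omega_T}j\cdot b=\lim_k\int_{\Omega_T}w_k\cdot g(\rho_k)b
 =\int_{\Omega_T}w\cdot g(\rho)b .
\]
Hence $j=g(\rho)w$, and $(\rho,w)$ is admissible. Fatou's lemma, applied to
$E(\rho_k)+c(1+|\rho_k|)\geq0$, and the weak lower semicontinuity of the norm give
$J(\rho,w)\leq\liminf_kJ(\rho_k,w_k)$. So $(\rho,w)$ is a minimizer.

Under (A3) the flux of any admissible pair vanishes on $\{\rho\notin\Upsilon\}$,
and Lemma \ref{l:range} with $I=\Upsilon$ gives the last assertion.
\end{proof}

\begin{rem}
Theorem \ref{t:main} contains \cite[Theorem 3.7]{BDMW}. Three points are left
implicit in that statement.
\begin{enumerate}[label=(\roman*)]
\item Some regularity of $\partial\Omega$ is needed for the trace and embedding
theorems used there. We have taken it to be Lipschitz.
\item The condition $\rho_0\in\Upsilon$ appears in \cite[Lemma 3.6]{BDMW}. It is
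necessary for $\rho\in\Upsilon$, since $\rho$ is continuous in time with values in
$L^2(\Omega)$.
\item The expression $\sqrt{F(\rho)}$ presupposes $F(\rho)\geq0$. If $F$ is
negative somewhere outside $\Upsilon$, one may replace it by $F_+$. One may instead
add $F(\rho)\geq0$ to Definition \ref{d:adm}. This constraint survives a.e.\
convergence, so the proof applies whenever an admissible pair exists. For
$\rho_0\in\Upsilon$, the pair $(S(0),0)$ is one by Lemma \ref{l:range}.
\end{enumerate}
\end{rem}

\begin{rem}
If $\rho_0$ is bounded, so is $S(0)$ by Lemma \ref{l:range}. The minimum is then
finite for every locally bounded $E$ satisfying (A2).
\end{rem}

\subsection{Relation to the Velocity and Momentum Formulations}
We minimize $\widetilde I_T$ over the pairs $(\rho,j)\in V\times Q$ that solve
\eqref{e:weak}. We minimize $I_T$ over the pairs $(\rho,v)$ with $\rho\in V$, $v$
measurable and $\sqrt{F(\rho)}\,v\in Q$ that solve \eqref{e:weak} with
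$j=F(\rho)v$. As in \cite{BDMW}, let $R_\rho(z)$ equal $z/\sqrt{F(\rho)}$ where
$F(\rho)>0$, and zero elsewhere.

\begin{cor}
Under the assumptions of the first part of Theorem \ref{t:main}, let $(\rho,w)$
minimize $J$. Then $(\rho,v)$ with $v=R_\rho(w)$ minimizes $I_T$, and $(\rho,j)$
with $j=\sqrt{F(\rho)}\,w$ minimizes $\widetilde I_T$.
\end{cor}

\begin{proof}
We have $F(\rho)v=j$ and $F(\rho)|v|^2=K(j,\rho)\leq|w|^2$. So both pairs satisfy
the constraint and cost at most $J(\rho,w)$. Conversely, a competitor
$(\bar\rho,\bar v)$ or $(\bar\rho,\bar j)$ of finite cost yields the admissible
pair $(\bar\rho,\sqrt{F(\bar\rho)}\,\bar v)$ or
$(\bar\rho,R_{\bar\rho}(\bar j))$, respectively. This pair has the same cost, which
is therefore at least $J(\rho,w)$.
\end{proof}

\noindent In particular, existence in the momentum formulation needs no separate
argument and no concavity of $F$, in contrast to \cite[Theorem 3.8]{BDMW}.

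\section*{Conclusion}
\noindent For positive viscosity and a bounded continuous mobility, the existence
theorem of \cite{BDMW} rests on one property of the linear heat equation: weak
convergence of the flux implies strong convergence of the density. This property
can be read off from the solution formula for each mode. The mobility enters only
through the relation $j=\sqrt{F(\rho)}\,w$.

\noindent We have not addressed uniqueness or the optimality system. The bound
\eqref{e:bound} degenerates as $\sigma\to0$, so the inviscid problem, which is the
one closest to the Hughes model, lies outside this argument.

\end{document}
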